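\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\B}{\mathbb{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cco}{\overline{\operatorname{co}}}

\title{An order barrier for data-dependent subdifferential formulas\\
of convex pointwise suprema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each level $\eps$, the Caro--Hantoute formula for the subdifferential of
$f=\sup_t f_t$ uses one approximate subdifferential of each data function. We
determine what can be obtained from $k$ of them. For $1$-Lipschitz convex data
on an infinite-dimensional Banach space and $0<\delta\le\eps$, the least
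worst-case error with which a deterministic formula can place a set between
$\partial_\delta f(x)$ and $\partial_\eps f(x)$ is, up to absolute constants,
\[
\bigl(k^{-1}+k(1-\delta/\eps)^2\bigr)(\delta/\eps)^k ,
\]
even if the tolerances are chosen adaptively. If the tolerances depend only on
the values $f_t(x)$, the same holds in every dimension, and we find the exact
leading constant as $\delta/\eps\to0$. With one such tolerance per function,
approximate optimality tests suffer an unavoidable quadratic loss. We also give
formulas of order $k$ for extended-valued data whose weighted subdifferentials
meet a common weak* compact convex set.
\end{abstract}

\noindent\textbf{Keywords:} Supremum of convex functions, approximate
subdifferentials, lower bounds, approximate optimality conditions

\section{Introduction}

A calculus rule for a supremum $f:=\sup_{t\in T}f_t$ of convex functions should
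describe the subgradients of $f$ through those of the data functions $f_t$. The
classical rules \cite{Br,Va,Vo} require continuity of $f$, or finitely many
functions that are all active. The general rule of \cite{HLZ} removes these
requirements, but it involves normal cones to sections of
$\operatorname{dom}f$.

These cones were eliminated in \cite{CHL} in the compact-continuous setting,
and by Caro and Hantoute \cite[Theorem 12]{CH} for arbitrary families. For
proper lower semicontinuous convex data and $x\in\operatorname{dom}f$, put
$d_t:=f(x)-f_t(x)$ and $\rho_{t,\eps}:=\eps/\max\{2d_t-\eps,\eps\}$. With these
weights, the formula of \cite{CH} reads
\begin{equation}\label{CH}
\partial f(x)=\bigcap_{\eps>0}\cco\Bigl(\bigcup_{d_t\le\eps}\partial_\eps f_t(x)
+\eps\Bigl(\{\theta\}\cup\bigcup_{d_t>\eps}
\partial_\eps(\rho_{t,\eps}f_t)(x)\Bigr)\Bigr).
\end{equation}
Since $\partial_\eps(\alpha f_t)(x)=\alpha\partial_{\eps/\alpha}f_t(x)$ for
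$\alpha>0$, choosing a weight amounts to choosing a tolerance. So each set in
the intersection is built from \emph{one} approximate subdifferential of each
data function. By contrast, the formulas for $\partial_\eps f(x)$ in
\cite{HS,PA} use a continuum of tolerances for each function, and it is pointed
out in \cite[Section 3]{CHL} that these can be arbitrarily large.

A computation based on \eqref{CH} has to stop at a positive level, and it is
usually carried out at a point that is only approximately optimal. This raises
the question of whether the economy of \eqref{CH} extends to approximate
subgradients. Can better weights, another way of combining the sets, or a fixed
number $k$ of sets per function produce $\partial_\eps f(x)$, or at least a set
between $\partial_\delta f(x)$ and $\partial_\eps f(x)$ for some $\delta>0$? We
show that they cannot, and we determine by how much they must fail.

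To be precise, let the data be $1$-Lipschitz on a Banach space $X$ with dual
unit ball $\B$, let $0<\delta\le\eps$, and put $R:=\eps/\delta$. A
\emph{$k$-rule} is any deterministic procedure that reads $f_t(x)$,
$\partial f_t(x)$ and at most $k$ further sets $\partial_\tau f_t(x)$ for each
$t$, and returns a set $S$. Let $E_k(R)$ be the infimum of the numbers $\eta$
for which some $k$-rule always achieves
\begin{equation}\label{goal}
\partial_\delta f(x)\subset S\subset\partial_\eps f(x)+\eta\B .
\end{equation}
Let $E_k^0(R)\ge E_k(R)$ be the same infimum over \emph{non-adaptive} rules,
whose tolerances depend only on the values at $x$, as they do in \eqref{CH}.
Define
\[
\omega_k(R):=\Bigl(\frac1k+k\Bigl(1-\frac1R\Bigr)^2\Bigr)R^{-k},\qquad
\Lambda_k:=\frac{k^k}{(k-1)^{k-1}}\quad(\Lambda_1:=1).
\]
Our main result (Theorem \ref{main}) states that, for all $k\ge1$ and $R\ge1$,
\begin{equation}\label{result}
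\frac{\omega_k(R)}{261}\le E_k^0(R)\le66\,\omega_k(R),
\qquad\text{and}\qquad
\lim_{R\to\infty}R^kE^0_k(R)=\frac{\Lambda_k}{2}.
\end{equation}
The inequalities also hold for $E_k$ when $\dim X=\infty$, and so does the limit
when $X=\ell_1$. For fixed $k$, $E_k(R)$ has exact order $R^{-k}$ as soon as
$\dim X\ge2$ (Theorem \ref{plane}). Two data functions suffice for all the
lower bounds. Here are three consequences of \eqref{result}.
\begin{itemize}
\item With one set per function, the best error has order $\delta/\eps$. Apart
from their penalty term, the sets in \eqref{CH} already have this order (Remark
\ref{first}), and no change of weights improves it.
\item Each additional set gains exactly one power of $\delta/\eps$, and no
finite number of sets removes the error.
\item Approximating $\partial_\eps f(x)$ itself within a small $\eta$ takes on
the order of $1/\eta$ sets per function. If $\eps=2\delta$, on the order of
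$\log(1/\eta)$ sets are necessary and sufficient.
\end{itemize}

The closest earlier results are the exact formulas of \cite{HS,PA} and, for
finite families, \cite[Corollary 2.8.11]{Za}. Our upper bounds are obtained by
rounding the tolerances in them. The lower bounds use pairs of inputs that a
rule cannot distinguish, a standard method of information-based complexity
\cite{TWW}. Convex functions have been recovered from point evaluations in
\cite{Ro,BCD}, but we know of no published lower bound on the number of
approximate subdifferentials needed in a supremum rule.

Section \ref{s2} fixes the notation and the notion of a rule. Section \ref{s3}
constructs the rules, and Section \ref{s4} proves that they are optimal. Section
\ref{s5} treats approximate optimality conditions. Section \ref{s6} returns to
extended-valued data on locally convex spaces, where weights comparable to
$\rho_{t,\eps}$ reappear.

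\section{Notation and preliminaries}\label{s2}

Except in Section \ref{s6}, $X\ne\{\theta\}$ is a real Banach space. Zero
vectors are denoted by $\theta$, closures in $X^*$ are weak* closures,
$\sigma_A$ is the support function of $A$, and $\Gamma_0(X)$ is the class of
proper lower semicontinuous convex functions. For $h\in\Gamma_0(X)$,
$x\in\operatorname{dom}h$ and $\tau\ge0$,
\[
\partial_\tau h(x):=\{u\in X^*:\langle u,y-x\rangle\le h(y)-h(x)+\tau
\text{ for all }y\in X\}.
\]
We call $\tau$ the \emph{tolerance}. For $\lambda\in[0,1]$ we have
$\lambda\partial_ah(x)+(1-\lambda)\partial_bh(x)\subset
\partial_{\lambda a+(1-\lambda)b}h(x)$. If $h$ is $1$-Lipschitz, then
$\emptyset\ne\partial h(x)\subset\partial_\tau h(x)\subset\B$, and taking a
convex combination with an exact subgradient gives
\begin{equation}\label{shrink}
\partial_ah(x)\subset\partial_\tau h(x)+2(1-\tau/a)\B\qquad(0\le\tau<a).
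\end{equation}

Let $f_t\in\Gamma_0(X)$, $t\in T\neq\emptyset$, and
$x\in\operatorname{dom}f$. Given sets $G_t\subset[0,\infty[$, define
\begin{equation}\label{S}
S_\eps(G):=\operatorname{cl}\Bigl\{\sum_i\lambda_iu_i:\
u_i\in\partial_{a_i}f_{t_i}(x),\ a_i\in G_{t_i},\
\sum_i\lambda_i(d_{t_i}+a_i)\le\eps\Bigr\},
\end{equation}
where the sums are finite convex combinations and indices may be repeated.
Because $\partial_af_t(x)\subset\partial_{d_t+a}f(x)$, we always have
$S_\eps(G)\subset\partial_\eps f(x)$. By \cite[Proposition 3.1]{PA} (see also
\cite[Theorem 2]{HS}), in any separated locally convex space,
\begin{equation}\label{exact}
\partial_\delta f(x)=S_\delta(G)\qquad\text{if }\delta>0\text{ and }
G_t=[0,\infty[\ \text{ for all }t.
\end{equation}

\begin{defi}\label{rule}
Fix $x\in X$. A family $F=(f_t)_{t\in T}$ is \emph{admissible} if its members
are convex and $1$-Lipschitz and $f(x)<\infty$. A \emph{$k$-rule} assigns to
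each admissible $F$ sets $G_t(F)\subset\,]0,\infty[$ with at most $k$ elements
each, and a set $S(F)\subset X^*$. We require that $S(F')=S(F)$ for every
admissible $F'=(f'_t)_{t\in T}$ such that
\[
f'_t(x)=f_t(x)\quad\text{and}\quad\partial_\tau f'_t(x)=\partial_\tau f_t(x)
\qquad\text{for all }t\in T,\ \tau\in G_t(F)\cup\{0\}.
\]
The rule is \emph{non-adaptive} if the sets $G_t(F)$ depend on $F$ only through
$(f_t(x))_{t\in T}$. It has \emph{error} $\eta$ for $(\delta,\eps)$ if
\eqref{goal} holds with $S=S(F)$ for every admissible $F$.
\end{defi}

This definition covers procedures that choose each tolerance after seeing the
previous sets, and it places no restriction on how the sets are combined.
Replacing $f_t$ by $\delta^{-1}f_t(x+\delta\,\cdot)$ shows that the optimal
errors $E_k$ and $E^0_k$ depend on $(x,\delta,\eps)$ only through
$R=\eps/\delta$. For $L$-Lipschitz data they are multiplied by $L$.

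The first lemma produces indistinguishable families.

\begin{lem}\label{trunc}
Let $h$ be convex and $1$-Lipschitz with $h(\theta)=0$, let
$G\subset\,]0,\infty[$ be finite, and put
\[
h^G:=\max_{\tau\in G\cup\{0\}}\bigl(\sigma_{\partial_\tau h(\theta)}-\tau\bigr).
\]
Then $h^G$ is convex and $1$-Lipschitz, $h^G(\theta)=0$, and
$\partial_\tau h^G(\theta)=\partial_\tau h(\theta)$ for all
$\tau\in G\cup\{0\}$.
\end{lem}

\begin{proof}
The sets $\partial_\tau h(\theta)$ are nonempty subsets of $\B$, which gives the
first assertions. Since $h^G\le h$ with equality at $\theta$, we have
$\partial_\tau h^G(\theta)\subset\partial_\tau h(\theta)$. The opposite
inclusion follows from the definition of $h^G$.
\end{proof}

We write $[j]_r:=1+r+\dots+r^{j-1}$ and $[0]_r:=0$, so that
$[j+1]_r=1+r[j]_r$. Throughout,
\[
m:=\lceil k/2\rceil,\qquad n:=k+1-m,\qquad
\Omega_k(R):=\frac{m}{R\,[m]_R\,[n]_R}.
\]
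Note that $k/2\le m\le n\le k$.

\begin{lem}\label{rates}
For all $k\ge1$ and $R\ge1$, we have
$\omega_k(R)/3\le\Omega_k(R)\le4\omega_k(R)$.
\end{lem}

\begin{proof}
Put $\zeta:=1-1/R$. For $j\geq1$ we have $[j]_R=R^{j-1}[j]_{1/R}$ and
\[
\max\{1/j,\zeta\}\le1/[j]_{1/R}\le1/j+\zeta,
\]
where the last inequality follows from $(1-\zeta)^j\le(1+j\zeta)^{-1}$. Hence
$R^k\Omega_k(R)=m/([m]_{1/R}[n]_{1/R})$ is at most
$m(1/m+\zeta)^2\le4/k+2k\zeta^2$. It is at least
$\max\{1/n,m\zeta^2\}\ge\max\{1/k,k\zeta^2/2\}\ge(1/k+k\zeta^2)/3$.
\end{proof}

\section{Formulas with finitely many tolerances}\label{s3}

We replace each tolerance in \eqref{exact} by a point of a finite grid. Rounding
up increases the level from $\delta$ to $\eps$, while rounding down moves the
subgradient, as in \eqref{shrink}. The first grid below gives the exact leading
constant. The second gives the correct order uniformly in $k$ and $R$.

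\begin{theo}\label{upper}
Let $\delta,s>0$, $r\ge1$ and $\eps:=s+r\delta$. For every admissible family,
\begin{equation}\label{incl}
S_\eps(G)\subset\partial_\eps f(x)\qquad\text{and}\qquad
\partial_\delta f(x)\subset S_\eps(G)+\eta\B,
\end{equation}
where $G_t=\{\tau_1,\dots,\tau_k\}$ for all $t$, in each of the following cases:
\begin{itemize}
\item[(a)] $\tau_j=s[j]_r$ for $1\le j\le k$, and $\eta=\delta/(2s[k]_r)$;
\item[(b)] $\tau_j=s[j]_r$ for $1\le j\le m$,
$\tau_j=s[m]_r[n]_r/[k+1-j]_r$ for $m\le j\le k$, and
$\eta=2\delta/(s[m]_r[n]_r)$.
\end{itemize}
Consequently, $S_\eps(G)+\eta\B$ is a non-adaptive $k$-rule with error $\eta$.
\end{theo}

\begin{proof}
Put $\xi:=\eta/(2\delta)$, $\tau_0:=0$ and $\tau_{k+1}:=\infty$.

\textbf{Step 1.} We claim that for each $a\ge0$ there is
$\tau\in\{\tau_1,\dots,\tau_k\}$ with
\begin{equation}\label{round}
a-\xi a^2\le\tau\le s+ra.
\end{equation}
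If $\tau_{j-1}\le a\le\tau_j$, with $j\le k$ in case (a) or $j\le m$ in case
(b), then $\tau_j=s+r\tau_{j-1}$ satisfies \eqref{round}. In case (a) with
$a>\tau_k$, we can take $\tau_k$, since $a-\xi a^2\le1/(4\xi)=\tau_k$.

It remains to treat case (b) with $\tau_j<a\le\tau_{j+1}$ and $m\le j\le k$.
Here $1/\tau_j=\xi+r/\tau_{j+1}$. If $\tau_{j+1}\le ra$, take $\tau_{j+1}$.
Otherwise $1/\tau_j<\xi+1/a$, so $\tau_j>a/(1+\xi a)\ge a-\xi a^2$, and we take
$\tau_j$.

\textbf{Step 2.} Let $u=\sum_i\lambda_iu_i$ with
$u_i\in\partial_{a_i}f_{t_i}(x)$ and $\sum_i\lambda_i(d_{t_i}+a_i)\le\delta$.
Let $a_i'$ be a grid point associated with $a_i$ by \eqref{round}. There is
$u_i'\in\partial_{a_i'}f_{t_i}(x)$ with $\|u_i-u_i'\|\le2\xi a_i$: take $u_i$ if
$a_i'\ge a_i$, and use \eqref{shrink} otherwise. Then
\[
\sum_i\lambda_i(d_{t_i}+a_i')\le s+r\delta=\eps,\qquad
\Bigl\|u-\sum_i\lambda_iu_i'\Bigr\|\le2\xi\delta=\eta .
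\]
So $u\in S_\eps(G)+\eta\B$. This set is weak* closed because $\B$ is weak*
compact, and \eqref{exact} yields \eqref{incl}.
\end{proof}

\begin{cor}\label{upcor}
For all $k\ge1$ and $R\ge1$, we have $E^0_k(R)\le66\,\omega_k(R)$. Moreover,
$E_1^0(R)\le1/(2(R-1))$ for $R>1$, and $E^0_k(R)\le\Lambda_kR^{-k}/2$ for
$k\ge2$ and $R\ge k/(k-1)$.
\end{cor}

\begin{proof}
The last two bounds follow from (a), with $r=1$ for $k=1$, and with $s=\eps/k$
and $r=(1-1/k)R$ for $k\ge2$.

If $R\ge1+1/k$, apply (b) with $s=\eps/(k+1)$ and $r=kR/(k+1)$. We have
\[
[m]_r[n]_r\ge\Bigl(\frac k{k+1}\Bigr)^{k-1}[m]_R[n]_R\ge\e^{-1}[m]_R[n]_R
\]
and $k+1\le3m$. So the error is at most
$6\e\,\Omega_k(R)\le24\e\,\omega_k(R)\le66\,\omega_k(R)$.

If $1\le R<1+1/k$, apply (b) with $\delta':=k\eps/(k+1)$ in place of $\delta$,
$r=1$ and $s=\delta'/k$. The error is $2k/(mn)\le8/k$. By \eqref{shrink},
$\partial_\delta f(x)\subset\partial_\eps f(x)\subset
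\partial_{\delta'}f(x)+\frac2{k+1}\B$. Hence
$E^0_k(R)\le10/k\le10\e\,\omega_k(R)$.
\end{proof}

\begin{rem}\label{first}
For an admissible family, let
$K_\eps:=\cco\bigcup_{d_t\le\eps}\partial_\eps f_t(x)$, a subset of
$\partial_{2\eps}f(x)$. The set at level $\eps$ in \eqref{CH} lies between
$K_\eps$ and $K_\eps+\eps\B$. In \eqref{exact}, the terms with
$d_{t_i}+a_i>\eps$ have total weight at most $\delta/\eps$. Replacing them by a
point of $K_\eps$ gives $\partial_\delta f(x)\subset K_\eps+2(\delta/\eps)\B$.
In this sense, \eqref{CH} is a formula of order one.
\end{rem}

\section{Lower bounds for arbitrary formulas}\label{s4}

In this section we normalize $x=\theta$, $\delta=1$ and $\eps=R$. We start with
a planar construction. It shows that the exponent $k$ cannot be improved, even
if one of two data functions is completely known.

\begin{theo}\label{plane}
If $\dim X\ge2$, then $E_k(R)\ge(k+2)^{-2}(4R)^{-k}$ for all $k\ge1$ and
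$R\ge1$.
\end{theo}

\begin{proof}
Auerbach's lemma and the Hahn--Banach theorem give biorthogonal
$y_1,y_2\in X$ and $v_1,v_2\in X^*$, all of norm one. The map
$\Pi:=(v_1,v_2)/\sqrt2$ into the Euclidean plane has norm at most $1$, and each
unit vector has a preimage of norm at most $2$. Let $w_0,\dots,w_{k+1}$ be the
vertices of a regular polygon inscribed in the unit circle, and let
\[
\gamma:=1-\cos\frac{2\pi}{k+2}\in\Bigl[\frac8{(k+2)^2},\frac32\Bigr].
\]
Consider the admissible pair
\[
f_1:=(1-\gamma/2)\,|\Pi(\cdot)|,\qquad
f_2:=\max\Bigl\{\langle w_{k+1},\Pi(\cdot)\rangle,\
\max_{0\le j\le k}\bigl(\langle w_j,\Pi(\cdot)\rangle-(4R)^j\bigr)\Bigr\}.
\]
Take a $k$-rule with error $\eta$, and let $G_2$ be the set of tolerances that
it uses for $f_2$ on this pair. The $k+1$ intervals
$](4R)^j/2,(4R)^{j+1}/2[$, $0\le j\le k$, are disjoint, so one of them misses
$G_2$. Fix such a $j$, put $\beta:=(4R)^j$, and choose $y$ with $\Pi y=w_j$ and
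$\|y\|\le2$.

For $h\ge0$ we have $f_2(hy)\le\max\{(1-\gamma)h,h-\beta\}$. Testing the
subgradient inequality at $h=\beta/\gamma$ and as $h\to\infty$ gives
\[
\sigma_{\partial_\tau f_2(\theta)}(y)\le\min\{1-\gamma+\gamma\tau/\beta,\,1\}.
\]
Each $\tau\in G_2\cup\{0\}$ satisfies $\tau\le\beta/2$ or $\tau\ge2R\beta$.
Therefore $g:=\max\{f_1,f_2^{G_2}\}$ satisfies
$g(hy)\le\max\{(1-\gamma/2)h,h-2R\beta\}$. Testing at $h=4R\beta/\gamma$, we get
\[
\sigma_{\partial_Rg(\theta)}(y)\le1-\gamma/2+\gamma/(4\beta).
\]
On the other hand, $u:=\Pi^*w_j$ satisfies
$(1-\gamma/2)u\in\partial f(\theta)$ and $u\in\partial_\beta f(\theta)$. Giving
weight $1/\beta$ to $u$ shows that
$(1-\gamma/2+\gamma/(2\beta))u\in\partial_1f(\theta)$.

By Lemma \ref{trunc}, the rule returns the same set for $(f_1,f_2)$ and
$(f_1,f_2^{G_2})$. Hence
$\partial_1f(\theta)\subset\partial_Rg(\theta)+\eta\B$. Evaluating at $y$ gives
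$2\eta\ge\gamma/(4\beta)$, which proves the bound.
\end{proof}

To obtain the dependence on $k$ and the exact constant, we reduce the problem to
one about two finite sets of reals. Let $\ell(\tau)=\ell_0+\ell_1\tau$ with
$\ell_0,\ell_1>0$, and let $G\subset\,]0,\infty[$ be finite. We say that a point
$(a,p)\in[0,\infty[\,\times[0,1]$ is \emph{$\ell$-hidden from $G$} if
\[
p\min\{1,\tau/a\}\le\ell(\tau)\qquad\text{for all }\tau\in G,
\]
where $\tau/0:=\infty$. The left-hand side is the largest $\tau$-subgradient at
$0$ of the function $h\mapsto(ph-a)^+$ on $\mathbb R$. If $0\le b\le b'$,
$]b,b'[\,\cap\,G=\emptyset$ and $\ell(b')\le1$, then
\begin{equation}\label{hidden}
\bigl(b\,\ell(b')/\ell(b),\ \ell(b')\bigr)\quad\text{is $\ell$-hidden from }G.
\end{equation}
Indeed, $\ell(b')\le\ell(\tau)$ for $\tau\ge b'$, and
$\tau\ell(b)/b\le\ell(\tau)$ for $0<\tau\le b$. In particular, $(0,\ell_0)$ is
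$\ell$-hidden from every $G$ when $\ell_0\le1$.

\begin{lem}\label{reduce}
Consider a $k$-rule with error $\eta>0$ in one of the following settings:
\begin{itemize}
\item[(A)] the rule is non-adaptive, and $\kappa:=2$;
\item[(B)] $X$ is the sequence space $\ell_1$, and $\kappa:=2$;
\item[(C)] $\dim X=\infty$, and $\kappa:=1$.
\end{itemize}
Put $\mu:=\eta/\kappa$. There are $k$-element sets
$G_1,G_2\subset\,]0,\infty[$ with the following property. For every $\ell$ as
above, if $P^t$ is $\ell$-hidden from $G_t$ for $t=1,2$, then
\begin{equation}\label{key}
(a,p)\in[P^1,P^2],\quad a\le1\qquad\Longrightarrow\qquad p\le\ell(R)+\mu .
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1.} We choose $u_0\in\B$, unit vectors $y_i\in X$ and functionals
$v_i$, $i\in I$, such that $u_0+v_i\in\B$, $\langle v_i,y_i\rangle=\kappa$, and
$\langle v_j,y_i\rangle=0$ for $j\ne i$.

In (A), take $I=\{1\}$, a unit vector $y_1$ with norming functional $u$,
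$u_0=-u$ and $v_1=2u$. In (B), take $I=\mathbb N$, $y_i=e_i$, $v_i=2e_i^*$ and
$u_0=(-1,-1,\dots)$. In (C), take $I=\mathbb N$ and $u_0=\theta$, and use Day's
theorem \cite{Day}: every infinite-dimensional Banach space has an infinite
biorthogonal system whose vectors and functionals all have norm one.

Given points $(a_i^t,p_i^t)\in\,]0,\infty[\,\times[0,1]$, define
\[
f_t:=\langle u_0,\cdot\rangle+\sup_{i\in I}
\bigl(p_i^t\langle v_i,\cdot\rangle-a_i^t\bigr)^+,\qquad t=1,2.
\]
This pair is admissible and $f_t(\theta)=0$. Let $G_1,G_2$ be the sets of
tolerances that the rule uses on it. In (A) they do not depend on the chosen
points. In (B) and (C) we fix the points once and for all, so that
$((a_i^1,p_i^1),(a_i^2,p_i^2))$ runs through all pairs with rational
coordinates.

\textbf{Step 2.} Suppose that $P^1,P^2$ are hidden as in the statement, and
that they have rational coordinates and positive abscissas. By Step 1 we may
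assume that $P^t=(a^t_i,p^t_i)$ for some $i$. For $h\ge0$,
\[
f_t(hy_i)-\langle u_0,hy_i\rangle=(\kappa p_i^th-a_i^t)^+ .
\]
Hence, for $\tau\in G_t\cup\{0\}$ and $u\in\partial_\tau f_t(\theta)$,
\[
\langle u-u_0,y_i\rangle\le\inf_{h>0}\frac{(\kappa p_i^th-a_i^t)^++\tau}{h}
=\kappa p_i^t\min\{1,\tau/a_i^t\}\le\kappa\ell(\tau).
\]
Let $g:=\max\{f_1^{G_1},f_2^{G_2}\}$ and $y:=y_i/(\kappa\ell_1)$. The last
inequality gives $g(y)-\langle u_0,y\rangle\le\ell_0/\ell_1$, and so
\[
\langle u-u_0,y_i\rangle\le\kappa\ell(R)\qquad
\text{for all }u\in\partial_Rg(\theta).
\]
Next, $u_0\in\partial f(\theta)$ and
$u_0+p_i^tv_i\in\partial_{a_i^t}f(\theta)$. By convexity,
$u_0+pv_i/\max\{1,a\}\in\partial_1f(\theta)$ for every $(a,p)\in[P^1,P^2]$. By
Lemma \ref{trunc} and Definition \ref{rule},
$\partial_1f(\theta)\subset\partial_Rg(\theta)+\eta\B$. Evaluating at $y_i$, we
obtain
\begin{equation}\label{key2}
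p/\max\{1,a\}\le\ell(R)+\mu\qquad\text{for all }(a,p)\in[P^1,P^2].
\end{equation}

\textbf{Step 3.} A hidden point stays hidden when its abscissa increases and its
ordinate decreases. So \eqref{key2} extends by continuity to all hidden
$P^1,P^2$, which gives \eqref{key}. Finally, enlarging $G_t$ preserves
\eqref{key}, so we may add points of $]0,1[$ until $|G_t|=k$.
\end{proof}

The next two lemmas draw competing conclusions from \eqref{key}. The first says
that the tolerances must be large. The second says that, for at least one of the
two functions, they cannot grow quickly.

\begin{lem}\label{high}
Let $G_1,G_2$ and $\mu$ be as in Lemma \ref{reduce}. For either $t$, write
$G_t=\{b_1<\dots<b_k\}$ and $w_j:=1/\max\{1,b_j\}$. Then
\[
w_k\le4\mu\qquad\text{and}\qquad w_j\le16\mu\,[k+1-j]_R\quad(1\le j\le k).
\]
\end{lem}

\begin{proof}
Let $1\le b\le b'$ with $]b,b'[\,\cap\,G_t=\emptyset$, let $0<z<1$, and take
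$\ell(\tau):=1-z+z\tau/b'$. By \eqref{hidden}, the point $(a,1)$ with
$1/a=(1-z)/b+z/b'\le1$ is hidden from $G_t$, and $(0,1-z)$ is hidden from the
other set. The segment between them contains $(1,1-z+z/a)$. So \eqref{key}
gives $z/a\le zR/b'+\mu$, that is,
\[
\frac1b-\frac1{b'}\le\frac{(R-1)/b'+\mu}{1-z}+\frac\mu z .
\]
Put $w_{k+1}:=0$. Take $b=1/w_j$ and $b'=1/w_{j+1}$, letting $b'\to\infty$ when
$j=k$. Minimizing over $z$, we get
\begin{equation}\label{rec}
w_j-w_{j+1}\le\bigl(\sqrt{(R-1)w_{j+1}+\mu}+\sqrt\mu\bigr)^2
\qquad(1\le j\le k).
\end{equation}
This gives $w_k\le4\mu$, and it also proves the second assertion when $R=1$.

For $R>1$, put $V_j:=(1+(R-1)w_j/\mu)^{1/2}\ge1$. From \eqref{rec} and
$R-1\le2\sqrt R(\sqrt R-1)$ we deduce
\begin{align*}
V_j^2&\le V_{j+1}^2+(R-1)(V_{j+1}+1)^2\le RV_{j+1}^2+3(R-1)V_{j+1}\\
&\le\bigl(\sqrt R\,V_{j+1}+3(\sqrt R-1)\bigr)^2 .
\end{align*}
Thus $V_j+3\le\sqrt R\,(V_{j+1}+3)$. Since $V_{k+1}=1$, we have
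$V_j+3\le4R^{i/2}$ with $i:=k+1-j$. Therefore
\[
(R-1)w_j/\mu=(V_j-1)(V_j+1)\le4(R^{i/2}-1)\cdot4(R^{i/2}+1)=16(R^i-1).\qedhere
\]
\end{proof}

\begin{lem}\label{low}
Let $G_1,G_2$ and $\mu$ be as in Lemma \ref{reduce}. Let $c>0$ and
$R':=R+2\mu/c$. There are $t\in\{1,2\}$ and $s,r\ge0$ with $s+r=R'$ such that,
writing $G_t=\{b_1<\dots<b_k\}$ and $\hat b_j:=\min\{b_j,1/c\}$,
\[
z_j:=\frac{\hat b_j}{1+c\hat b_j}\le s[j]_r\le\frac{R'\,[j]_{R'}}{j}
\qquad(1\le j\le k).
\]
\end{lem}

\begin{proof}
Take $\ell(\tau):=(1+c\tau)/2$, and let $H_t$ be the set of pairs $(a,q)$ such
that $(a,(1+cq)/2)$ is $\ell$-hidden from $G_t$. Both sets contain $(0,0)$. By
\eqref{key}, each point $(a,q)$ with $a\le1$ on a segment from $H_1$ to $H_2$
satisfies $q\le R'$. Define
\[
r_t:=\sup\Bigl(\{0\}\cup\Bigl\{\frac{q-R'}{a-1}:(a,q)\in H_t,\ a>1\Bigr\}\Bigr).
\]
The segments ending at $(0,0)$ show that $q\le R'a$ when $a>1$, so $r_t\le R'$.
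Assume, by symmetry, that $r_1\le r_2$. Put $t:=1$, $r:=r_1$ and $s:=R'-r$. We
claim that
\begin{equation}\label{line}
q\le s+ra\qquad\text{for all }(a,q)\in H_1 .
\end{equation}
For $a>1$ this is the definition of $r_1$. Let $a\le1$, so that $q\le R'$. For
each $(a',q')\in H_2$ with $a'>1$, the point of abscissa $1$ on the segment from
$(a,q)$ to $(a',q')$ gives
\[
q\le R'-(1-a)\frac{q'-R'}{a'-1}.
\]
Hence $q\le R'-(1-a)r_2\le R'-(1-a)r$, which proves \eqref{line}.

Put $\hat b_0:=z_0:=0$. For $0\le j<k$, \eqref{hidden} with $b=\hat b_j$ and
$b'=\hat b_{j+1}$ shows that $(z_j(1+c\hat b_{j+1}),\hat b_{j+1})\in H_1$.
Applying \eqref{line} and dividing by $1+c\hat b_{j+1}$, we get
$z_{j+1}\le s+rz_j$. Thus $z_j\le s[j]_r$.

Finally, $r^i=(R')^i(r/R')^i$ is the product of a nondecreasing and a
nonincreasing sequence. Chebyshev's sum inequality gives
$[j]_r\le[j]_{R'}[j]_{r/R'}/j$, and $s[j]_{r/R'}=R'(1-(r/R')^j)\le R'$.
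\end{proof}

We can now prove the main result.

\begin{theo}\label{main}
Let $X\ne\{\theta\}$ be a Banach space and let $k\ge1$.
\begin{itemize}
\item[(i)] For all $R\ge1$, we have
$\omega_k(R)/261\le E^0_k(R)\le66\,\omega_k(R)$. If $\dim X=\infty$, the same
inequalities hold for $E_k(R)$.
\item[(ii)] We have $\lim_{R\to\infty}R^kE^0_k(R)=\Lambda_k/2$. If $X$ is the
sequence space $\ell_1$, the same limit holds for $E_k(R)$.
\end{itemize}
The lower bounds remain true if \eqref{goal} is required only for families of
two functions that are both active at $x$.
\end{theo}

\begin{proof}
The upper bounds follow from Corollary \ref{upcor}. For the lower bounds we use
Lemma \ref{reduce}, whose proof involves only pairs of active functions.

(i) Take a rule with error $\eta>0$ in setting (A) or (C). Apply Lemma
\ref{low} with $c:=2\mu m/R$, so that $R'=(1+1/m)R$ and
$R'[m]_{R'}\le\e R[m]_R$. Since $\hat b_m\le2z_m$, one of the two sets satisfies
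\[
\min\Bigl\{b_m,\frac{R}{2\mu m}\Bigr\}\le Q:=\frac{2\e R[m]_R}{m}.
\]
If $R/(2\mu m)\le Q$, then $\mu\ge1/(4\e[m]_R)\ge\Omega_k(R)/(4\e)$, because
$m\le R[n]_R$. Otherwise $b_m\le Q$. As $Q\ge1$, Lemma \ref{high} then gives
$1/Q\le16\mu[n]_R$, that is, $\mu\ge\Omega_k(R)/(32\e)$. In both cases Lemma
\ref{rates} yields
\[
\eta\ge\mu\ge\frac{\omega_k(R)}{96\e}\ge\frac{\omega_k(R)}{261}.
\]

(ii) For each large $R$, take a rule in setting (A) or (B) whose error $\eta>0$
exceeds the corresponding infimum by at most $R^{-k-1}$. Then
$\mu=\eta/2=O(R^{-k})$. Apply Lemma \ref{low} with $c:=R^{-k-1/2}$, so that
$R'=R+O(R^{1/2})$. The maximum of $sr^{k-1}$ over $s,r\ge0$ with $s+r=R'$ is
$(R')^k/\Lambda_k$. Hence
\[
z_k\le s[k]_r\le(1+o(1))R^k/\Lambda_k .
\]
In particular $cz_k\to0$. For large $R$ we therefore have $\hat b_k<1/c$, and
\[
b_k=\hat b_k=\frac{z_k}{1-cz_k}\le(1+o(1))R^k/\Lambda_k .
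\]
By Lemma \ref{high}, $\max\{1,b_k\}\ge1/(4\mu)=1/(2\eta)$. So
$\eta\ge(1-o(1))\Lambda_kR^{-k}/2$.
\end{proof}

\begin{rem}
The large tolerances noted in \cite{CHL} cannot be avoided. In each setting of
Lemma \ref{reduce}, the bound $w_k\le4\mu$ shows that a rule with error
$0<\eta<1/4$ uses, on some pair of functions, a tolerance of at least
$\kappa\delta/(4\eta)$. This holds for all $k$ and all $\eps\ge\delta$. For
$\kappa=2$, Theorem \ref{upper}(a) attains this value.
\end{rem}

\section{Optimality conditions}\label{s5}

The optimality conditions in \cite[Section 5]{CH} come from Fermat's rule for a
supremum function. We now measure what conditions of this kind can certify at a
fixed level. For an admissible family, let
\[
\operatorname{gap}f:=f(x)-\inf\{f(y):\|y-x\|\le1\}.
\]
If $u\in\partial_\tau f(x)$, then $\operatorname{gap}f\le\tau+\|u\|$. Conversely,
the sum rule \cite[Theorem 2.8.7]{Za}, applied to the continuous function $f$
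and the indicator of the ball, gives
\begin{equation}\label{fermat}
\operatorname{gap}f\le\tau\quad\Longrightarrow\quad
\partial_\tau f(x)\cap\tau\B\ne\emptyset .
\end{equation}
A \emph{$k$-test} is defined like a $k$-rule, except that its output is
``accept'' or ``reject''. It \emph{separates $\delta$ from $\eps$} if it accepts
whenever $\operatorname{gap}f\le\delta$ and rejects whenever
$\operatorname{gap}f>\eps$.

\begin{theo}\label{test}
Let $k\ge1$ and $0<\delta\le\eps\le1$. A non-adaptive $k$-test that separates
$\delta$ from $\eps$ exists if $\delta\le\eps^{1+1/k}/8$, and does not exist if
$\delta>522\,\eps^{1+1/k}$.
\end{theo}

\begin{proof}
For existence we may take $\delta=\eps^{1+1/k}/8$. Apply Theorem
\ref{upper}(a) at level $\eps/2$, with $s=\eps/4$ and $r=2\eps^{-1/k}$. The
error is at most $1/(2r^k)\le\eps/4$. Accept if and only if
\[
S_{\eps/2}(G)\cap(\eps/2)\B\ne\emptyset .
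\]
If $\operatorname{gap}f\le\delta$, this condition holds by \eqref{fermat} and
\eqref{incl}. If the condition holds, then $\operatorname{gap}f\le\eps$.

Conversely, suppose that such a test exists. Given an admissible family, let $S$
be the set of $u\in\B$ for which the test accepts the admissible family
\[
f_t^u:=\tfrac12\bigl(f_t-\langle u,\cdot-x\rangle\bigr),\qquad t\in T.
\]
The values $f_t^u(x)$, and hence the tolerances, do not depend on $u$. Moreover,
$\partial_\tau f_t^u(x)=\frac12(\partial_{2\tau}f_t(x)-u)$. So $S$ is the output
of a non-adaptive $k$-rule. The separation property and \eqref{fermat} give
\[
\partial_{2\delta}f(x)\subset S\subset\partial_{2\eps}f(x)+2\eps\B .
\]
By Theorem \ref{main},
$2\eps\ge\omega_k(\eps/\delta)/261\ge(\delta/\eps)^k/(261k)$. Therefore
$\delta/\eps\le(522k\eps)^{1/k}\le522\,\eps^{1/k}$.
\end{proof}

For $k=1$, the theorem applies to every condition built from the data at one
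level of \eqref{CH}, with any weights that depend only on the values at $x$. If
such a condition guarantees $\operatorname{gap}f\le\eps$ for a small $\eps$, then
it fails for some admissible family whose gap is $O(\eps^2)$.

\section{Extended-valued data functions}\label{s6}

Here $X$ is a separated locally convex space and no continuity is assumed. Order
$k$ is still attainable if the grid of Theorem \ref{upper}(a) is applied to
weighted functions and the error is allowed to be relative.

\begin{theo}\label{general}
Let $f_t\in\Gamma_0(X)$, $t\in T$, and $x\in\operatorname{dom}f$. Let
$\delta,s>0$ and $r\ge2$, and put
\[
\eps:=s+r\delta,\qquad\xi:=\frac{\delta}{s[k]_r},\qquad
\alpha_t:=\frac{s}{s+(r-1)d_t},\qquad
G_t:=\Bigl\{\frac{s[j]_r}{\alpha_t}:1\le j\le k\Bigr\}.
\]
Assume that a weak* compact convex set $M$ containing $\theta$ meets
$\partial(\alpha_tf_t)(x)$ for every $t$. Then
\begin{equation}\label{rel}
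S_\eps(G)\subset\partial_\eps f(x)\qquad\text{and}\qquad
\partial_\delta f(x)\subset[1,1+\xi]\,S_\eps(G)-\xi M .
\end{equation}
\end{theo}

\begin{proof}
Choose $v_t\in\partial f_t(x)$ with $\alpha_tv_t\in M$, and write
$\tau_{t,j}:=s[j]_r/\alpha_t$ for $0\le j\le k$. Then
\[
d_t+\tau_{t,j}=s+r(d_t+\tau_{t,j-1})\quad(1\le j\le k),\qquad\tau_{t,k}\ge d_t .
\]
Let $u\in\partial_af_t(x)$. We claim that there are $\tau\in G_t$,
$u'\in\partial_\tau f_t(x)$ and $\nu\ge1$ with
\begin{equation}\label{ext}
u=\nu u'-(\nu-1)v_t,\qquad\nu(d_t+\tau)\le s+r(d_t+a),\qquad
\nu-1\le\frac{\alpha_ta}{s[k]_r}.
\end{equation}
If $\tau_{t,j-1}\le a\le\tau_{t,j}$ for some $j$, take $\tau=\tau_{t,j}$, $u'=u$
and $\nu=1$. If $a>\tau_{t,k}$, take $\tau=\tau_{t,k}$, $\nu=a/\tau$ and
$u'=v_t+(u-v_t)/\nu$. In that case $\nu(d_t+\tau)\le2a\le ra$, so \eqref{ext}
holds again.

Now apply \eqref{ext} to each term of a combination $\sum_i\lambda_iu_i$ in
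\eqref{exact}, and put $\bar\nu:=\sum_i\lambda_i\nu_i$. We have
$\sum_i\lambda_i(\nu_i-1)/\alpha_{t_i}\le\xi$ and $\alpha_{t_i}\le1$. Hence
$1\le\bar\nu\le1+\xi$ and $\sum_i\lambda_i(\nu_i-1)v_{t_i}\in\xi M$. The second
relation in \eqref{ext} shows that
$\sum_i(\lambda_i\nu_i/\bar\nu)u_i'\in S_\eps(G)$. So $\sum_i\lambda_iu_i$
belongs to $[1,1+\xi]S_\eps(G)-\xi M$. This set is weak* closed, by compactness
of $[1,1+\xi]$ and $M$, and \eqref{rel} follows.
\end{proof}

\begin{rem}
The weights $\alpha_t$ are within a factor $2$ of the weights
$\rho_{t,s/(r-1)}$ in \eqref{CH}. For $k=1$, the choice $r=2$ gives
$\xi=1/(R-2)$. For $k\ge2$ and $R\ge4$, the choice $s=\eps/k$ gives
$\xi\le\Lambda_kR^{-k}$. On admissible families, \eqref{rel} with $M=\B$ yields
a rule with error $2\xi$. By Theorem \ref{main}(ii), no non-adaptive $k$-rule
satisfying \eqref{rel} can reduce these values of $\xi$ by more than a factor
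$4+o(1)$ as $R\to\infty$.
\end{rem}

\section{Concluding remarks}

One approximate subdifferential per function at each level is enough to describe
$\partial f(x)$, as \eqref{CH} shows. For approximate subgradients of Lipschitz
data, $k$ sets per function give accuracy of order exactly $(\delta/\eps)^k$, and
adaptivity does not change this order in dimension at least two. We have not
determined the optimal dependence on $k$ for adaptive rules in a fixed finite
dimension. The lower bound in Theorem \ref{test} is proved only for
non-adaptive tests.

\end{document}
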